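# RIGIDITY THEOREMS FOR EQUALITY CONSTRAINED MINIMAX OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the endpoint constraints are equalities, Vinter's minimax maximum principle is satisfied by every feasible process. We show that, for large classes of systems with infinitely many parameter values, no necessary condition can do better, because the constraints alone determine the trajectories. The main theorem concerns systems that are measurable in time and real analytic in the state, with unknown gains multiplying analytic vector fields whose first order jets span at the initial state. If trajectories do not blow up, or the horizon is short, then one nonconstant analytic function of the terminal state, known on a set of gains of positive measure, determines the whole time dependent vector field. An error $\epsilon$ in these data changes the trajectories by at most a negative power of $\log(1/\epsilon)$. We deduce that, on any infinite compact metric parameter space, a generic autonomous system gives distinct terminal data for distinct relaxed controls. For a scalar parameter this also holds in the smooth and entire classes.

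**Key words.** minimax problems, ensemble control, equality constraints, inverse problems, robust control

**AMS subject classifications.** Primary, 49K35, 34A55; Secondary, 93B30, 93C10

## 1. Introduction.

This paper asks how much freedom is left in the choice of an open loop control once it must meet an endpoint condition exactly, for every value of an unknown parameter.

Let $\mathcal A$ be a compact metric space and $\Omega\subset R^m$ a compact set. A *process* consists of a measurable control $u:[0,T]\to\Omega$ and its trajectories $x(\cdot;\alpha)$, $\alpha\in\mathcal A$. We consider

$$
(\mathrm P)\quad\begin{cases}
\text{Minimize }\max_{\alpha\in\mathcal A}g(x(T;\alpha),\alpha)\text{ over processes such that}\\
\dot x(t;\alpha)=f(t,x(t;\alpha),u(t),\alpha),\quad x(0;\alpha)=x_0,\\
\psi(x(T;\alpha),\alpha)=y(\alpha)\quad\text{for all }\alpha\in\mathcal A .
\end{cases}
$$

Here $\psi$ is scalar valued. We call $\alpha\mapsto\psi(x(T;\alpha),\alpha)$ the *terminal profile* of the control. A process is *feasible* if its profile is $y$.

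Vinter [15] proved a maximum principle for minimax problems over an arbitrary compact metric space. In section 4 of that paper he observed that it carries no information for problems such as (P), since every feasible process satisfies it. He asked whether it could be sharpened, and showed by example that the stronger conditions available for finite $\mathcal A$ can fail. His example with equality constraints is a pathwise state constraint in disguise, with dynamics switched off at time $\alpha$. He also remarked that feasible processes will often not exist. This leaves open whether a different principle could single out the minimizers when the dynamics are regular and feasible processes do exist.

For the systems studied here there is nothing to single out. The main result, Theorem 3.1, concerns

$$
\dot x=F(t,x)+\sum_{i=1}^k\alpha_iX_i(x),\qquad x(0)=x_0, \tag{1.1}
$$

with data analytic in $x$. We assume a rank condition on the $X_i$ at $x_0$, and either absence of blow-up or a short horizon. Then the profile, on any set $\mathcal A$ of positive measure, determines $F(t,x)$ for almost every $t$ and every $x$, with logarithmic stability. The field $F$ is only measurable in $t$ and has no prescribed structure, so the control may enter it nonlinearly. Every feasible process for (P) is then a global minimizer, whatever the cost (Theorem 3.2). Theorem 3.3 shows that the same rigidity is generic, in the sense of Baire, for autonomous systems over any infinite $\mathcal A$.

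We turn to earlier work. The principle of [15] has been adapted to average costs [4] and to unbounded control-affine dynamics [12]. The literature on ensemble control is mainly concerned with which profiles can be approximated [1], [9], or with the failure of exact controllability [3]. Our question is whether a profile can be reached twice.

Uniqueness is classical for special systems. For $\dot x=-\alpha x+u$ it is the injectivity of the Laplace transform. For the Riccati equation satisfied by a Weyl function it is the Borg–Marchenko theorem; see Simon [13]. Theorem 3.1 may be viewed as a theorem of this type for general analytic differential equations, where no linear spectral problem is available. The signature theorem of Hambly and Lyons [6] also recovers a path from terminal data, but it uses all iterated integrals, whereas we have one output of one given family. Sontag [14] studies the identification of finitely many unknown constants in analytic systems. We know of no earlier uniqueness theorem for measurable controls in general nonlinear ensembles.

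The proof continues the profile analytically to gains for which $\sum\alpha_iX_i$ has a strongly attracting node. There we write the state as a Laplace transform, an idea taken from Simon's $A$-function [13]. A Goh transformation [5] gives a weighted estimate that loses one derivative in $x$. The loss is absorbed by moving the node through a scale of complex domains, as in the abstract Cauchy–Kovalevskaya theorem [11].

As for notation, $|\cdot|$ is the maximum norm on $\mathbb C^n$ or the associated operator norm, and $\Delta(\rho)=\{\xi\in\mathbb C^n:|\xi|<\rho\}$. Positive constants $C,\theta,\gamma$ may change from line to line. We use the two constants theorem for nonpluripolar sets [8, Chapter 4] in the following form.

**(TC)** *Let $W\subset\mathbb C^k$ be a bounded domain, $K\subset W$ a compact set, and $E\subset W\cap R^k$ a compact set of positive Lebesgue measure. There is $\theta\in(0,1)$ such that every holomorphic $\phi$ on $W$ satisfies*
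$$\sup_K|\phi|\le(\sup_E|\phi|)^\theta(\sup_W|\phi|)^{1-\theta}.$$

## 2. The case of a linear node.

We begin with a single gain multiplying a linear vector field. The estimate obtained here underlies all later results.

Let $P\ne0$ be a diagonal projection matrix, let $\ell\ge2$, and put
$$L=P+\ell(I-P)=\operatorname{diag}(\ell_1,\dots,\ell_n).$$
Let $G,\tilde G:[0,T]\times\Delta(\rho)\to\mathbb C^n$ be Borel in $t$, holomorphic in $\xi$ and bounded by $M$. Let $\chi$ be a holomorphic, possibly vector valued, function on $\Delta(\rho)$, also bounded by $M$. Assume that for some $c>0$,

$$
|\chi'(0)v|\ge c|v|\ \text{ if }Pv=v,\qquad |\chi'(0)v|\le\tfrac12c\sqrt\ell\,|v|\ \text{ if }Pv=0. \tag{2.1}
$$

Fix $\xi_0\in\Delta(\rho/4)$. For $\operatorname{Re}\lambda\ge4M/\rho$, the solution of

$$
\dot\xi=-\lambda L\xi+G(t,\xi),\qquad\xi(0)=\xi_0, \tag{2.2}
$$

stays in $\Delta(\rho/2)$, by variation of constants. Let $\tilde\xi$ be the solution for $\tilde G$, and set

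$$
D(\lambda)=\chi(\xi(T))-\chi(\tilde\xi(T)),\qquad V(t,\xi)=\int_t^T(G-\tilde G)(\tau,\xi)\,d\tau .
$$

For $h>0$ define

$$
w(s)=\sqrt s\,e^{s/h},\qquad\|\phi\|_h=\sup_{0\le t<T}\frac{|\phi(t)|}{w(T-t)} .
$$

**PROPOSITION 2.1.** *There are constants $\kappa\ge4M/\rho$, depending only on $n,M,\rho,\max\{T,1\}$, and $C$, depending only on $n,M,\rho,T,\ell,c$, with the following property. Suppose $0<\epsilon\le\frac12$ and $|D|\le\epsilon$ on $[\kappa+1,\kappa+2]$. Then, for $0<\delta\le\min\{1,\rho/2\}$ and $0<h\le\delta/C$,*

$$
\|PV(\cdot,0)\|_h\le\frac12\|V(\cdot,0)\|_h+C\frac h\delta\sup_{\xi\in\Delta(\delta)}\|V(\cdot,\xi)\|_h+C\Big(\log\frac1\epsilon\Big)^{-1/12}. \tag{2.3}
$$

*Proof. Step 1: the state as a Laplace transform.* Let $\mathcal B$ be the space of Borel functions on $[0,\infty)$ with finite norm

$$
\|a\|=\int_0^\infty|a(\sigma)|e^{-\kappa\sigma}d\sigma+\kappa^{-1}\sup_\sigma|a(\sigma)|e^{-\kappa\sigma}.
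$$

It is a Banach algebra under convolution, and right shifts do not increase the norm. Write $\hat a(\lambda)$ for the Laplace transform, with $\operatorname{Re}\lambda>\kappa$.

If $H=\sum H_\beta\xi^\beta$ is holomorphic on $\Delta(\rho)$, and $a\in\mathcal B^n$ has components of norm at most $\rho/2$, put
$$H^\circ(a)=\sum_{|\beta|\ge1}H_\beta\,a^{*\beta},$$
where $a^{*\beta}$ is the convolution monomial. The transform of $H^\circ(a)$ is $H(\hat a)-H(0)$. Telescoping each monomial gives

$$
H^\circ(a)-H^\circ(\tilde a)=H'(0)(a-\tilde a)+K*(a-\tilde a), \tag{2.4}
$$

where $K$ is a matrix over $\mathcal B$. If $|H|\le M$, Cauchy's inequalities bound $H'(0)$ and $\|K\|$ in terms of $n,M,\rho$. In particular $H^\circ$ has a Lipschitz constant $c_1\ge|H'(0)|$ that does not depend on $\kappa$.

Extend functions by zero to negative arguments, and define

$$
\mathcal T[b,S]_j(t,\sigma)=\ell_j^{-1}b_j(t-\sigma/\ell_j)+\int_0^tS_j\big(\tau,\sigma-\ell_j(t-\tau)\big)\,d\tau .
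$$

The transform of this function in $\sigma$ solves $\dot\zeta=-\lambda L\zeta+b+\hat S$, $\zeta(0)=0$. Take $\kappa=4M\rho^{-1}e^{c_1\max\{T,1\}}$. The Picard iterates for
$$a=\mathcal T[G(\cdot,0),G^\circ(a)],$$
starting at zero, satisfy $\|a(t)\|\le2M\kappa^{-1}e^{c_1t}\le\rho/2$. Their successive differences are bounded by $C(c_1t)^i/i!$, so they converge. The transform $\xi^0=\hat a$ of the limit solves (2.2) with initial value $0$. Define $\tilde a$ and $\tilde\xi^0$ in the same way. Both kernels are bounded by a constant $c_0$ for $\sigma\le T$.

*Step 2: use of the data.* Put
$$Y=\chi^\circ(a(T))-\chi^\circ(\tilde a(T)),\qquad Y_1(\sigma)=\int_0^\sigma Y,\qquad Y_2(\sigma)=\int_0^\sigma Y_1 .$$
Gronwall's inequality gives $|\xi(T)-\xi^0(T)|\le Ce^{-T\operatorname{Re}\lambda}$, and likewise for $\tilde\xi$. Hence $|D-\hat Y|\le Ce^{-T\operatorname{Re}\lambda}$. For $\sigma\le T$, Laplace inversion therefore yields

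$$
Y_2(\sigma)=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=\kappa+1}e^{\lambda\sigma}D(\lambda)\lambda^{-2}d\lambda .
$$

Indeed, the contribution of $D-\hat Y$ vanishes, as is seen by moving the line of integration to the right.

The function $D$ is holomorphic and bounded by $2M$ on $\operatorname{Re}\lambda>\kappa$. Map this half-plane onto the unit disc by $\lambda\mapsto(\lambda-\kappa-1)/(\lambda-\kappa+1)$. By (TC), $|D|\le C\epsilon^\theta$ on the concentric disc of radius $\frac12$. The image of $\kappa+1+i\omega$ has squared modulus $\omega^2/(4+\omega^2)$, so the three circles theorem gives
$$|D(\kappa+1+i\omega)|\le C\epsilon^{\theta/(1+\omega^2)}.$$
Splitting the integral at $|\omega|=(\log\frac1\epsilon)^{1/3}$, we obtain $|Y_2|\le C(\log\frac1\epsilon)^{-1/3}$ on $[0,T]$. Since $|Y|\le C$ there, interpolation gives $|Y_1|\le C(\log\frac1\epsilon)^{-1/6}$. Also $|Y_1(\sigma)|\le C\sigma$. Taking the geometric mean of these bounds,

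$$
|Y_1(\sigma)|\le C\sqrt\sigma\,(\log\tfrac1\epsilon)^{-1/12},\qquad0\le\sigma\le T. \tag{2.5}
$$

*Step 3: an equation for the difference.* By (2.4),
$$G(t,\xi^0)-G(t,\tilde\xi^0)=(B+\hat K)(\xi^0-\tilde\xi^0),$$
where $B(t)=G_\xi(t,0)$ and $|K(t,\sigma)|\le C$ for $\sigma\le T$. Define
$$\zeta=\lambda^{-1}\big(\xi^0-\tilde\xi^0+V(t,\tilde\xi^0)\big),\qquad H_1=LV-V_\xi L\xi,\qquad H_2=V_\xi\tilde G .$$
Then $\zeta(0)=V(0,0)/\lambda$. Using $V_t=\tilde G-G$, we find

$$
\dot\zeta=-\lambda L\zeta+(B+\hat K)\zeta+H_1(t,\tilde\xi^0)+\lambda^{-1}\big[H_2(t,\tilde\xi^0)-(B+\hat K)V(t,\tilde\xi^0)\big].
$$

Write $\langle H\rangle(\sigma)=H(0)+\int_0^\sigma H^\circ(\tilde a)$. Its transform is $\lambda^{-1}H(\tilde\xi^0)$. Thus $\zeta$ is the transform of
$$q(t,\sigma)=\int_0^\sigma(a-\tilde a)(t,s)\,ds+\langle V\rangle(t,\sigma).$$
Note that $H_1(t,0)=LV(t,0)$, and that the initial value of $\zeta$ contributes to $q_j$ only where $\sigma\ge\ell_jt$. By uniqueness of Laplace transforms, for each $t$ and almost every $\sigma\in(0,t)$,

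$$
q_j(t,\sigma)=V_j(t-\sigma/\ell_j,0)+\int_{t-\sigma/\ell_j}^t(Bq+K*q+S)_j\big(\tau,\sigma-\ell_j(t-\tau)\big)\,d\tau, \tag{2.6}
$$

where $S=H_1^\circ(\tilde a)+\langle H_2\rangle-B\langle V\rangle-K*\langle V\rangle$. Since $V(T,\cdot)=0$, applying (2.4) to $\chi$ also gives

$$
Y_1=\chi'(0)q(T)+K'*q(T),\qquad|K'|\le C\text{ on }[0,T]. \tag{2.7}
$$

Let $E=\|V(\cdot,0)\|_h$ and $N=\sup_{\xi\in\Delta(\delta)}\|V(\cdot,\xi)\|_h$, so that $E\le N<\infty$. For $|\beta|=p$ and $\sigma\le T$ we have $|\tilde a^{*\beta}(\sigma)|\le c_0^p\sigma^{p-1}/(p-1)!$, and there are at most $n^p$ such $\beta$. Put $c_2=2nc_0$. If $|H|\le M'$ on $\Delta(\delta/2)$, Cauchy's inequalities now give

$$
|H^\circ(\tilde a)(\sigma)|\le c_2M'\delta^{-1}e^{c_2\sigma/\delta},\qquad|\langle H\rangle(\sigma)|\le M'e^{c_2\sigma/\delta}.
$$

On $\Delta(\delta/2)$, the functions $V$, $H_1$ and $\delta H_2$ are bounded by $CNw(T-t)$. Consequently

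$$
|S(t,\sigma)|\le C\delta^{-1}N\,w(T-t)\,e^{c_2\sigma/\delta}. \tag{2.8}
$$

*Step 4: the weighted estimate.* We work on the triangle $0<\sigma<t\le T$, with the weight $W(t,\sigma)=w(T-t+\sigma)$. Assume $h\le\delta$, $h\le\delta/(2c_2)$ and $h\le1/(2c_1)$. Let $\mathcal O$ denote any term bounded by $C(h/\delta)NW(t,\sigma)$.

The inequality $w(s')\le e^{-(s-s')/h}w(s)$, for $s'\le s$, has four consequences.

(a) The segment of integration in (2.6) lies in the triangle. On it, $W$ is at most $e^{-(\ell_j-1)(t-\tau)/h}W(t,\sigma)$.

(b) By (2.8), $|S|\le C\delta^{-1}Ne^{-\sigma/(2h)}W$. So the contribution of $S$ to (2.6) is $\mathcal O$.

(c) The first term on the right of (2.6) is bounded by $EW$. If $\ell_j=\ell$, it is bounded by $Ee^{-\sigma/(2h)}W$.

(d) Let $m(t)=\sup_{0<\sigma<t}|q(t,\sigma)|/W(t,\sigma)$. Then $|K*q|\le Ch\,m(t)W$, and likewise for $K'$.

The function $m$ is bounded, because $|q(t,\sigma)|\le C(T-t+\sigma)$. From (2.6) and (a)–(d) we get $m(t)\le CN+C\int_0^tm$. Hence $m\le CN$, and $K*q=\mathcal O$.

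If $\ell_j=\ell$, the decay in (a) shows that the contribution of $Bq$ to (2.6) is also $\mathcal O$. Thus

$$
(I-P)q(t,\sigma)=(I-P)V(t-\sigma/\ell,0)+\mathcal O. \tag{2.9}
$$

For the remaining components, consider a line $t-\sigma=r$, along which $W$ is constant. By Fubini's theorem, for almost every $r$, relations (2.6) and (2.9) hold on this line for almost every $t$ and for $t=T$. There (2.6) is a linear integral equation for $Pq$, with coefficient $PBP$ and initial value $PV(r,0)$. By (b), (c) and (2.9), the integral of the modulus of its forcing term is $\mathcal O$. Let $\Phi$ be the transition matrix of $PBP$ on the range of $P$. With $\sigma=T-r$, we obtain

$$
Pq(T,\sigma)=\Phi(T,r)PV(r,0)+\mathcal O. \tag{2.10}
$$

At $t=T$ the square root in $w$ improves (c):
$$|V(T-\sigma/\ell,0)|\le Ew(\sigma/\ell)\le\ell^{-1/2}Ee^{-\sigma/(2h)}w(\sigma).$$
Insert (2.9) and (2.10) in (2.7), and use (2.1). This gives

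$$
c\,|\Phi(T,r)PV(r,0)|\le|Y_1(\sigma)|+\Big(\frac c2Ee^{-\sigma/(2h)}+C\frac h\delta N\Big)w(\sigma).
$$

Finally, $|\Phi(T,r)^{-1}|\le e^{c_1\sigma}\le\min\{e^{c_1T},e^{\sigma/(2h)}\}$. Divide by $w(\sigma)\ge\sqrt\sigma$ and apply (2.5). The resulting bound holds for almost every $r$, hence for all $r<T$ by continuity. This is (2.3). □

## 3. Rigidity theorems.

Consider (1.1) with $\alpha\in R^k$, and write $X_\alpha=\sum\alpha_iX_i$. Let $\mathcal F$ be a family of fields $F:[0,T]\times R^n\to R^n$, measurable in $t$. Denote the solution of (1.1) by $x_F(\cdot;\alpha)$, and its profile by $\Pi_F(\alpha)=\psi(x_F(T;\alpha))$. The hypotheses are as follows.

(H1) $X_1,\dots,X_k$ and $\psi:R^n\to R$ are real analytic on $R^n$, and $\psi$ is not constant. The set $\mathcal A\subset R^k$ is compact and has positive Lebesgue measure.

(H2) Each closed ball in $R^n$ has a complex neighborhood to which all the functions $F(t,\cdot)$, $F\in\mathcal F$, $t\in[0,T]$, extend holomorphically with a common bound.

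(H3) For each $R_0>0$, the trajectories $x_F(\cdot;\alpha)$, $F\in\mathcal F$, $|\alpha|\le R_0$, exist on $[0,T]$ and are uniformly bounded.

(H4) The linear map $\alpha\mapsto(X_\alpha(x_0),X_\alpha'(x_0))$ is onto $R^n\times R^{n\times n}$.

Hypothesis (H3) holds, for instance, if the $X_i$ have linear growth and $x\cdot F(t,x)\le C(1+|x|^2)$ throughout $\mathcal F$.

Hypothesis (H4) holds whenever the constant and linear coefficients of the system are independently uncertain. It requires $k\ge n^2+n$, and for such $k$ it excludes only a proper algebraic set of first order jets. Results with fewer parameters appear in section 5.

**THEOREM 3.1.** *Assume* (H1)–(H4), *and let $K\subset R^n$ be compact. There are $C,\gamma>0$ with the following property. If $F,\tilde F\in\mathcal F$, $0<\epsilon\le\frac12$ and $|\Pi_F-\Pi_{\tilde F}|\le\epsilon$ on $\mathcal A$, then*

$$
\max_{t\in[0,T],\,x\in K}\Big|\int_0^t(F-\tilde F)(\tau,x)\,d\tau\Big|\le C\Big(\log\frac1\epsilon\Big)^{-\gamma} \tag{3.1}
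$$

*and*

$$
\max_{t\in[0,T],\,\alpha\in\mathcal A}|x_F(t;\alpha)-x_{\tilde F}(t;\alpha)|\le C\Big(\log\frac1\epsilon\Big)^{-\gamma}. \tag{3.2}
$$

*In particular, if $\Pi_F=\Pi_{\tilde F}$ on $\mathcal A$, then $F(t,\cdot)=\tilde F(t,\cdot)$ on $R^n$ for almost every $t$.*

*Hypothesis* (H3) *can be omitted when $T\le T_0$, where $T_0>0$ depends only on the $X_i$, $\psi$, $x_0$, $\mathcal A$, and the neighborhoods and bounds in* (H2).

The consequences for optimal control are immediate.

**THEOREM 3.2.** *In* (P), *let $f=f_0(t,x,u)+X_\alpha(x)$ and $\psi=\psi(x)$, and let $g$ be continuous. Assume that the family of fields $f_0(t,x,u(t))$ generated by the controls satisfies the hypotheses of Theorem* 3.1.

(a) *All feasible processes have the same trajectories, so each is a global minimizer. If $u\mapsto f_0(t,\cdot,u)$ is injective on $\Omega$ for almost every $t$, there is at most one feasible control, up to null sets.*

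(b) *Suppose that a feasible process exists, and that $g$ is locally Lipschitz in $x$, uniformly in $\alpha$. Weakening the constraint to $|\psi(x(T;\alpha))-y(\alpha)|\le\epsilon$, where $0<\epsilon\le\frac12$, lowers the infimum cost by at most $C(\log\frac1\epsilon)^{-\gamma}$.*

Next we allow general dependence on the parameter. Consider autonomous data $f(x,u,\alpha)$, $\psi(x,\alpha)$ in one of the following Fréchet spaces $\mathcal D$.

(D1) $\mathcal A$ is any infinite compact metric space. The functions $f,f_x,\psi$ are continuous, and the topology is that of their locally uniform convergence.

(D2) $\mathcal A\subset R^k$ is compact and has infinitely many points on some line; for example, $\mathcal A$ is any infinite compact subset of $R$. The data are defined for all $\alpha\in R^k$. They are either of class $C^r$, for a fixed $1\le r\le\infty$, with the compact-open $C^r$ topology, or real entire, with the topology of locally uniform convergence in the complex variables.

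A *relaxed control* is a measurable family $(\mu_t)_{t\in[0,T]}$ of probability measures on $\Omega$, defined up to null sets. It drives the system through $\int f(x,u,\alpha)\,\mu_t(du)$. Let $\mathcal D_0\subset\mathcal D$ be the set of data for which all relaxed trajectories with $\alpha\in\mathcal A$ exist on $[0,T]$. Call such data *rigid* if distinct relaxed controls have distinct profiles on $\mathcal A$.

**THEOREM 3.3.** *In each of the cases* (D1) *and* (D2), *the set $\mathcal D_0$ is open, and the rigid data form a dense $G_\delta$ subset of it. For rigid data, problem* (P) *has at most one feasible control, ordinary or relaxed, for every target $y$.*

## 4. Discussion.

Under the hypotheses of Theorem 3.2, or for the generic data of Theorem 3.3, every feasible process is optimal. Any valid necessary condition must then accept every feasible process. For these systems, the degeneracy noted in [15] is therefore unavoidable.

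The dividing line in Theorem 3.3 is exactly that between finite and infinite parameter sets. Suppose $\mathcal A$ is finite and $\Omega$ has at least two points. The profile then maps an infinite dimensional convex set continuously into a Euclidean space, and it cannot be injective, by invariance of domain.

Rigidity also shows that the finite parameter conditions of [15, Proposition 2.1] fail for very simple polynomial data.

**EXAMPLE 4.1.** Take $T=1$, $\mathcal A=[0,1]$, $\Omega=[-2,2]$, and
$$\dot x_1=-\alpha x_1+u,\qquad\dot x_2=u^2,\qquad x(0)=0,\qquad g=x_2,\qquad\psi=x_1 .$$
Let $y$ be the profile of the indicator function $\bar u$ of $[0,\frac12]$. By injectivity of the Laplace transform, $\bar u$ is the only feasible control, so it is optimal. The conditions in question would supply $\lambda_0\ge0$ and a signed measure $\nu$ on $\mathcal A$, with $\lambda_0+\|\nu\|=1$, such that

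$$
2\lambda_0\bar u(t)+\int e^{-\alpha(1-t)}\nu(d\alpha)=0\quad\text{a.e.}
$$

The integral is continuous in $t$, so $\lambda_0=0$. Then all moments of $\nu$ vanish, so $\nu=0$. This is a contradiction.

The next example shows that neither the rank condition nor analyticity can simply be removed from Theorem 3.1.

**EXAMPLE 4.2.** Let $n=1$, $x_0=1$ and $\psi(x)=x$. For each of the systems $\dot x=u+\alpha$ and $\dot x=ux+\alpha x$, the profile depends only on $\int_0^Tu$. Each has one gain where (H4) requires two.

The system $\dot x=u\varphi(x)+\alpha_1x+\alpha_2$ satisfies (H4). Let $\varphi\not\equiv0$ be smooth, with compact support away from the trajectories for $u=0$, $\alpha\in\mathcal A$. Then all controls have the same profile on $\mathcal A$, although they generate different fields.

The logarithm in (3.1) is also unavoidable, as soon as the control can switch between two autonomous fields. The argument is an entropy count in the manner of Mandache [10].

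**PROPOSITION 4.3.** *Under the hypotheses of Theorem* 3.1, *suppose that $\mathcal F$ contains all piecewise constant switchings between two autonomous fields that differ at some point of $K$. Then there is $c>0$ such that, for all small $\epsilon$, some pair $F,\tilde F\in\mathcal F$ satisfies $|\Pi_F-\Pi_{\tilde F}|\le\epsilon$ on $\mathcal A$, while the left side of* (3.1) *is at least $c(\log\frac1\epsilon)^{-(k+1)}$.*

*Proof.* The profiles are holomorphic and uniformly bounded near $\mathcal A$ (see Step 2 in section 6.1). Cover $\mathcal A$ by finitely many small polydiscs, truncate the Taylor series at degree $C\log\frac1\epsilon$, and round the coefficients. This divides the profiles into at most $2^{J-1}$ classes of diameter at most $\epsilon$, where $J\le C(\log\frac1\epsilon)^{k+1}$.

There are $2^J$ switchings on $J$ equal subintervals of $[0,T]$, so two of them fall in the same class. At the end of the first subinterval on which they differ, their integrals differ by at least $c/J$ at the given point of $K$. □

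We do not determine the best exponent $\gamma$. Nor do we decide whether rigidity is generic among polynomial systems of fixed degree with a single parameter.

## 5. Special cases.

Far fewer parameters suffice when they are unknown decay rates and step disturbances.

**PROPOSITION 5.1.** *Assume* (H2) *and* (H3), *and let $\mathcal A$ be compact and of positive measure. Estimates* (3.1) *and* (3.2), *and hence uniqueness of $F$, hold in each of the following cases.*

(a) *The system is $\dot x=F(t,x)-ax+b$, with $\alpha=(a,b)\in R^{1+n}$, and the profile is the full terminal state.*

(b) *The system is $\dot x_i=F_i(t,x)-a_ix_i+b_i$, with $\alpha=(a,b)\in R^{2n}$, and the profile is $\psi(x(T))$. Here $\psi:R^n\to R$ is analytic, and none of its first partial derivatives vanishes identically.*

*Proof.* Only Step 1 of section 6.1 changes. In both cases take $\Theta(\xi)=z+\xi$.

For (a), use the single projection $P=I$, with $\alpha(z)=(1,z)$, $z_0=x_0$ and $\chi(\xi)=z+\xi$.

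For (b), choose $z_0$ near $x_0$ at which all first partial derivatives of $\psi$ are nonzero. Choose $\ell$ so large that (2.1) holds near $z_0$ for each coordinate projection $P_j$. Let $\alpha^j(z)$ consist of the diagonal of $L_j=P_j+\ell(I-P_j)$ and the vector $L_jz$.

Steps 2–4 now apply as written. □

If the control acts affinely through independent directions, a single unknown rate is enough, and $\mathcal A$ may be countable.

**PROPOSITION 5.2.** *Consider $\dot x=f_0(x)+f_1(x)u-\alpha x$, $x(0)=x_0$. Assume that $f_0$ and $f_1$ are real entire (for example, polynomial), and that the $n\times m$ matrix $f_1(0)$ is injective. Let $u,\tilde u$ be bounded measurable controls whose trajectories exist on $[0,T]$ for all real $\alpha$. If their terminal states agree on an infinite compact set $\mathcal A\subset R$, then $u=\tilde u$ almost everywhere.*

*Proof.* The difference of the terminal states is analytic in $\alpha\in R$, so it vanishes identically. Apply Proposition 2.1 with $P=I$, $\chi(\xi)=\xi$, $\rho>\max\{2,4|x_0|\}$ and $\delta=1$, and let $\epsilon\downarrow0$.

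Here $V(t,\xi)=f_1(\xi)\int_t^T(u-\tilde u)$. Since $f_1(0)$ is injective, the supremum in (2.3) is at most $C\|V(\cdot,0)\|_h$, with $C$ independent of $h$. For small $h$, (2.3) forces $V(\cdot,0)=0$, and hence $u=\tilde u$. □

## 6. Proofs of Theorems 3.1–3.3.

### 6.1. Proof of Theorem 3.1.

After a change on a null set of times, we may take the fields to be Borel in $t$. All constants below are uniform over $\mathcal F$. It suffices to treat small $\epsilon$, since the left sides of (3.1) and (3.2) are bounded.

*Step 1: a family of nodes.* Since $\psi$ is analytic and nonconstant, there is a sequence of real points tending to $x_0$ at which $\nabla\psi\ne0$. Pass to a subsequence along which the directions of $\nabla\psi$ converge. After a linear change of coordinates, the limiting direction is that of $(1,\dots,1)$.

Set $\ell=16n^2+\frac12$. For $j=1,\dots,n$, let $P_j$ be the projection on the $j$th coordinate, and let $L_j=P_j+\ell(I-P_j)$. By (H4) there are holomorphic functions $\alpha^j(z)$, defined for $z$ near $x_0$ and real for real $z$, such that

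$$
X_{\alpha^j(z)}(z+\xi)=-L_j\xi+Q(z,\xi),\qquad Q=O(|\xi|^2).
$$

We linearize this field by Poincaré's method [2, Chapter 5], recalling the argument because we need uniformity in $z$. We seek $\Theta(\xi)=z+\xi+\phi(\xi)$, with $\phi=O(|\xi|^2)$, such that

$$
-\Theta'(\xi)L_j\xi=X_{\alpha^j(z)}(\Theta(\xi)).
$$

Writing $L_j=\operatorname{diag}(\ell_1,\dots,\ell_n)$, this is the recursion

$$
\Big(\ell_i-\sum_p\beta_p\ell_p\Big)\phi_{i,\beta}=[Q_i(z,\xi+\phi)]_\beta,\qquad|\beta|\ge2 .
$$

Since $\ell$ is not an integer, the factors on the left are nonzero elements of $\frac12\mathbb Z$. Let $\bar Q=O(|\xi|^2)$ be a convergent majorant of $Q$, uniform in $z$. Then $\phi$ is majorized by the solution of $\bar\phi=2\bar Q(\xi+\bar\phi)$, which converges by the implicit function theorem. Hence $\Theta$ is jointly holomorphic in $(z,\xi)$ near $(x_0,0)$, and real for real arguments.

Choose $\rho>0$, and then a neighborhood of $x_0$, so that the following hold for all $j$, all $z$ in this neighborhood, and all $\xi\in\Delta(\rho)$:

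- $|\Theta(\xi)-z|\le2|\xi|$ and $|\Theta'(\xi)^{-1}|\le2$;
- $x_0=\Theta(\xi_0(z))$, where $\xi_0(z)\in\Delta(\rho/4)$ is holomorphic in $z$;
- the functions $G(t,\xi)=\Theta'(\xi)^{-1}F(t,\Theta(\xi))$, $F\in\mathcal F$, and $\chi=\psi\circ\Theta$ are holomorphic in $(z,\xi)$ and bounded by a constant $M$.

The substitution $x=\Theta(\xi)$ turns (1.1), with $\alpha=\lambda\alpha^j(z)$, into (2.2).

Write $Z(s)=z_0+\Delta(s)$, where $z_0$ is a sufficiently late term of the sequence chosen above. There are $\rho_1,c>0$ such that the closure of $Z(2\rho_1)$ lies in our neighborhood of $x_0$, and $c\le|\partial_i\psi|\le2c$ on it for every $i$. Since $\chi'(0)=\nabla\psi(z)$ and $\sqrt\ell\ge4n$, condition (2.1) holds for every $P_j$ and every $z\in Z(2\rho_1)$.

*Step 2: continuation in the parameter.* Let $\kappa$ be as in Proposition 2.1. Choose $R_0$ so that the real ball $|\alpha|\le R_0$ contains $\mathcal A$ and all points $\lambda\alpha^j(z)$ with $\lambda\in[\kappa+1,\kappa+2]$ and real $z\in Z(2\rho_1)$.

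We use (H3) only for this $R_0$, which can be chosen independently of $T\le1$. For small $T$, the trajectories with $|\alpha|\le R_0$ stay within distance $1$ of $x_0$, by (H2). This accounts for the last assertion of the theorem.

By (H2), (H3) and Gronwall's inequality, the profiles extend holomorphically, with a common bound, to a fixed complex neighborhood of the ball. By (TC), $|\Pi_F-\Pi_{\tilde F}|\le C\epsilon^\theta$ on the ball.

Let $D(\lambda,z)$ be the function of section 2 associated with $j$ and $z$, where $\lambda\in[\kappa+1,\kappa+2]$. It is holomorphic in $z\in Z(2\rho_1)$ and bounded by $2M$. For real $z$ it equals $(\Pi_F-\Pi_{\tilde F})(\lambda\alpha^j(z))$. A second use of (TC) gives $|D(\lambda,z)|\le C\epsilon^\theta$ for all $z\in Z(\rho_1)$. Thus (2.3) holds at every such $z$, with last term $C\eta$, where
$$\eta=(\log\tfrac1\epsilon)^{-1/12}.$$

*Step 3: absorbing the loss of a derivative.* Put

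$$
U(t,x)=\int_t^T(F-\tilde F)(\tau,x)\,d\tau,\qquad N_h(s)=\sup_{z\in Z(s)}\|U(\cdot,z)\|_h .
$$

Then $V(t,\xi)=\Theta'(\xi)^{-1}U(t,\Theta(\xi))$ and $V(t,0)=U(t,z)$. Since we use the maximum norm, $\|U(\cdot,z)\|_h=\max_j\|P_jU(\cdot,z)\|_h$. Take the maximum over $j$ in (2.3), and absorb the first term on the right. We get

$$
N_h(s)\le C\frac h\delta N_h(s+2\delta)+C\eta,\qquad s+2\delta\le\rho_1 .
$$

Let $\delta=C'h$, with $C'$ fixed and so large that Proposition 2.1 applies and the coefficient above is at most $\frac12$. Iterate $\lfloor\rho_1/(4\delta)\rfloor$ times, starting from $s=\rho_1/2$. For a fixed $b>0$ and all small $h$, the result is

$$
N_h(\rho_1/2)\le2e^{-b/h}N_h(\rho_1)+C\eta. \tag{6.1}
$$

*Step 4: moving backward in time.* For $s\ge0$, consider the assertion that there are $C>0$ and $\gamma\in(0,1]$ with

$$
|U(t,z)|\le C\eta^\gamma\qquad\text{for }T-t\le s,\ z\in Z(\rho_1). \tag{6.2}
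$$

It is trivial for $s=0$. Suppose it holds for $s$. Since also $|U(t,z)|\le C(T-t)$, treating $T-t\le s$ and $T-t>s$ separately gives
$$N_h(\rho_1)\le C(\eta^{\gamma/2}+e^{-s/h}).$$
Choose $h$ so that $e^{-(s+b)/h}=\eta^{\gamma/2}$. This $h$ is small when $\epsilon$ is small. Then (6.1) gives $N_h(\rho_1/2)\le Ce^{-(s+b)/h}$. Hence

$$
|U(t,z)|\le Ce^{-b/(2h)}=C\eta^{\gamma b/(4(s+b))}\qquad\text{for }T-t\le s+\tfrac b2,\ z\in Z(\rho_1/2).
$$

Since $U(t,\cdot)$ is uniformly bounded on $Z(2\rho_1)$, (TC) extends this estimate to $Z(\rho_1)$, with a smaller exponent. So (6.2) holds for $s+b/2$. After finitely many steps it holds for $s=T$.

By (H2) and (TC), $U$ is now bounded by $C\eta^\gamma$ on a complex neighborhood of any given real ball, with $C$ and $\gamma$ depending on the ball. The same bound holds for $U_x$ on the ball itself. Since $\int_0^t(F-\tilde F)=U(0,\cdot)-U(t,\cdot)$, this proves (3.1).

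For (3.2), write $x=x_F(\cdot;\alpha)$ and $\tilde x=x_{\tilde F}(\cdot;\alpha)$. Then

$$
\frac d{dt}\big(x-\tilde x+U(t,\tilde x)\big)=(F+X_\alpha)(t,x)-(F+X_\alpha)(t,\tilde x)+U_x(t,\tilde x)\dot{\tilde x},
$$

and Gronwall's inequality applies.

If the profiles coincide, let $\epsilon\downarrow0$ to obtain $U\equiv0$. Differentiating in $t$ at a countable dense set of points $x$ gives $F(t,\cdot)=\tilde F(t,\cdot)$ for almost every $t$. □

### 6.2. Proof of Theorem 3.2.

Two feasible controls have the same profile. By Theorem 3.1 they generate the same field for almost every $t$, which gives (a). For (b), apply (3.2) to a feasible process and any process satisfying the weakened constraint. □

### 6.3. Proof of Theorem 3.3.

The relaxed controls form a compact metrizable space $\mathcal R$ in the weak topology [16]. By continuous dependence, the set of triples (data, $\mu$, $\alpha$) for which the trajectory exists on $[0,T]$ is open, and the terminal state is continuous on this set. Since $\mathcal R\times\mathcal A$ is compact, $\mathcal D_0$ is open.

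For each integer $i\ge1$, consider the data in $\mathcal D_0$ that give different profiles to any two relaxed controls at distance at least $1/i$. This set is open, again by compactness. The rigid data are the intersection of these sets, so they form a $G_\delta$. This step is the one used in Hurewicz's embedding theorem [7]. It remains to prove density.

*Case* (D2). After an affine change of parameters, infinitely many points of $\mathcal A$ have the form $(s,0,\dots,0)$. Approximate the given data by polynomials, arranging that $\psi(\cdot,0)$ is nonconstant. For a large integer $N$, replace $\alpha_1$ by $N\sin(\alpha_1/N)$ in both functions, and each $x_i$ by $N\sin(x_i/N)$ in $f$. Call the resulting approximations $p$ and $\psi^\sharp$.

Choose distinct irrational numbers $\nu_\beta\in(0,1)$, indexed by the multi-indices $\beta$ in $m$ variables, and define the entire function

$$
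\varphi(x,u)=\sum_\beta\frac{u^\beta}{\beta!}\cos(\nu_\beta x_1).
$$

Let $X_1,\dots,X_d$, where $d=n^2+n$, be a basis of the affine vector fields. Let $1,\omega_1,\dots,\omega_d$ be rationally independent. With $e_1$ the first coordinate vector, put

$$
f^\sharp(x,u,\alpha)=p(x,u,\alpha)+\epsilon\varphi(x,u)e_1+\epsilon\sum_{i=1}^d\cos(\omega_i\alpha_1)X_i(x).
$$

The pair $(f^\sharp,\psi^\sharp)$ can be made arbitrarily close to the given data, with $\epsilon>0$. We claim that it is rigid.

Suppose that $\mu$ and $\tilde\mu$ have the same profile on $\mathcal A$. Since $f^\sharp$ has linear growth in $x$, their trajectories exist for every $\alpha=(s,0,\dots,0)$, $s\in R$. The difference of the profiles is analytic in $s$ and has infinitely many zeros in a bounded set. It therefore vanishes for all real $s$.

Take $s=2\pi Nq$, $q\in\mathbb Z$. At these points $p$ and $\psi^\sharp$ take their values at $\alpha=0$. By Kronecker's theorem, the vectors $(\epsilon\cos\omega_is)_{i=1}^d$ are dense in $[-\epsilon,\epsilon]^d$. By continuity, the field

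$$
F(t,x)=\int\big(p(x,u,0)+\epsilon\varphi(x,u)e_1\big)\,\mu_t(du)
$$

and the corresponding field $\tilde F$ have the same profile on this whole cube, for system (1.1) with output $\psi^\sharp(\cdot,0)$. Hypotheses (H1)–(H4) hold, so Theorem 3.1 gives $F(t,\cdot)=\tilde F(t,\cdot)$ for almost every $t$.

For such a $t$, the first component of $F-\tilde F$ is an absolutely convergent trigonometric series in $x_1$. The frequencies contributed by $p$ are rational. Taking its mean against $\cos(\nu_\beta x_1)$ gives $\int u^\beta\,d(\mu_t-\tilde\mu_t)=0$ for every $\beta$. Since $\Omega$ is compact, $\mu_t=\tilde\mu_t$. This proves the claim.

*Case* (D1). Let $\alpha_*$ be a nonisolated point of $\mathcal A$, and let $s(\alpha)$ be the distance from $\alpha$ to $\alpha_*$. Apply the preceding construction to the data frozen at $\alpha_*$, using polynomials independent of the parameter. It gives data $(f^\sharp,\psi^\sharp)$, depending on a real parameter $s$, that are close to the frozen data uniformly in $s$. As just shown, they distinguish relaxed controls on every infinite bounded set of values of $s$.

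Let $\vartheta:\mathcal A\to[0,1]$ be continuous, equal to $1$ near $\alpha_*$, and supported in a small neighborhood of $\alpha_*$. The data

$$
(1-\vartheta(\alpha))\,(f,\psi)+\vartheta(\alpha)\,(f^\sharp,\psi^\sharp)\big|_{s=s(\alpha)}
$$

are close to $(f,\psi)$, so they lie in $\mathcal D_0$. They are rigid, because $s(\alpha)$ takes infinitely many values on the set where $\vartheta=1$. □
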